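\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tm}{T_{\min}}

\title{\bfseries Null Control of a Bradytachic (1D, 2D) PDE Pair\\ with a Diffusing Slow State, and Its Sharp Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction-diffusion PDE with one scalar boundary input is coupled, in the domain and in both directions, with an unactuated PDE in two spatial dimensions. The latter transports along the axis, at a positive speed that depends only on the axial position, and transports and possibly diffuses in an internal coordinate. We prove that the input brings both states exactly to zero, for all continuous couplings and every time-scale ratio, in any time larger than
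\[
 T^\star=\varphi(1)+\max_{0\le a\le1}\big[\varphi(a)+(1-a)\varphi'(a)\big],
\]
where $\varphi(x)$ is the transit time from the inlet to $x$. The cost stays bounded as the time-scale ratio and the internal diffusion tend to zero. Provided some signal can cross the two-dimensional domain, $T^\star$ is the minimal time for a residual set of smooth couplings. It is at least twice the transit time $\varphi(1)$, and it depends on pointwise values of the speed. For axially constant coefficients, with internal diffusion and nonzero end-to-end coupling, the minimal time is the transit time itself. In a constant-coefficient example it doubles when the internal diffusion is switched off.
\end{abstract}

\section{Introduction}

\subsection{Open problem: from fast enough to exactly controlled}
Krstic \cite{K} recently stabilized an actuated transport PDE coupled with a fast two-dimensional PDE, when the ratio $\delta$ of their time scales is below an explicit threshold. His key observation is that the quasi-steady fast state is a spatial Volterra operator of the slow state. The result goes beyond the ensembles of \cite{AK}, which have no transport or diffusion in the second variable. It builds on the singular-perturbation design of \cite{VK}, whose slow state is parabolic. Its premise is that a scalar input should not be expected to control a two-dimensional state exactly. It therefore leaves open what such an input can achieve, for which $\delta$, and how quickly.

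We answer these questions for the pair in which the slow state diffuses:
\begin{align}
 &u_t=u_{xx}+r(x)u+\int_0^Dc(x,z)v(x,z,t)\,dz,\label{eq:u}\\
 &\delta v_t+\Lambda(x)v_x+\nu(x,z)v_z-\varepsilon v_{zz}\nonumber\\
 &\qquad=d(x,z)v+b(x,z)u+\int_0^D\theta(x,z,\zeta)v(x,\zeta,t)\,d\zeta,\label{eq:v}
\end{align}
with the single input $u_x(1,t)=U(t)$. Equation \eqref{eq:v} is the fast equation of \cite{K}. Equation \eqref{eq:u} covers the slow equation of \cite{K} with any positive axial dispersion added (Remark~\ref{rem:disp}). The case of zero axial dispersion is not treated here.

At $\delta=0$ the pair is a parabolic Volterra plant of the type stabilized in \cite{SK}. For $\delta>0$ it is of mixed type, a class for which backstepping designs exist only for particular interconnections; see the survey \cite{Survey}. Controllability of mixed systems has been studied mainly in one space dimension:
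\begin{itemize}
\item For constant-coefficient parabolic-transport systems on the circle, the critical time is a transport time \cite{BKL}. With fewer controls than equations, the data may have to be regular \cite{BKL,KL}.
\item For the linearized compressible Navier--Stokes system with periodic density and one boundary input on the parabolic component, \cite{BCDK} controls a subspace of finite codimension of sufficiently regular data. Its authors point out that the spectrum under a Dirichlet inflow condition is hard to analyze.
\item For wave-heat systems, the critical time is the round-trip time of the wave \cite{LPT,HYZ}. From the heat end, only data in a weighted space can be steered to zero \cite{HYZ}.
\end{itemize}
These results suggest that the critical time of \eqref{eq:u}, \eqref{eq:v}, if finite, is the transit time $\tau$ of the fast state. We show that it is finite and, when signals can cross the fast subsystem, generically at least $2\tau$. To our knowledge this is new even when $v$ is a scalar one-dimensional transport state.

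\subsection{Solution idea}
The Volterra structure found in \cite{K} persists for $\delta>0$, with the same kernel and a delay. Consequently the trace $y(t)=u(0,t)$ determines the whole trajectory, with a memory of length $\tau$. To bring the pair to rest at time $T$, one has to extinguish $y$ by time $T-\tau$.

The following heuristic tells when this is possible; the proofs make it precise. A signal of high frequency $\omega$ that diffuses over a length $\ell$ is attenuated by $e^{-\ell\sqrt{\omega/2}}$ and is not delayed. A signal carried by $v$ is delayed and is not attenuated in this way. The input must diffuse over the full length $1$ to reach $x=0$. It can therefore cancel only those disturbances that have diffused over a total length of at least $1$. A disturbance can ride with $v$ from $0$ to $a$, which takes the time $\varphi(a)$, and then needs the length $a$ to diffuse back. It can spend the remaining length $1-a$ in short back-and-forth exchanges between $u$ and $v$ near $a$. Each unit of length spent there delays it by $\varphi'(a)$. Hence disturbances that cannot be cancelled keep arriving until the time $\max_a[\varphi(a)+(1-a)\varphi'(a)]$.

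Steering by a Gevrey cutoff of a trace is the method of Littman \cite{Littman} and of the flatness approach \cite{LMR,MRR}. Titchmarsh-type support arguments were used for minimal times of hyperbolic pairs by Hu and Olive \cite{HO}. Minimal times that depend on fine properties of a coupling are known for parabolic systems \cite{ABGT} and for time-varying hyperbolic systems \cite{CN}. What is new here is the sharp smoothing time of the trace, and the proof that generic couplings attain it.

\paragraph{Contributions.}
\begin{itemize}
\item One scalar input steers every $L^2$ state of \eqref{eq:u}, \eqref{eq:v} to zero in any time $T>T^\star$. No time-scale separation, rank condition or differentiability of the couplings is needed. Finite-time stabilization by sampled feedback and rapid stabilization by static feedback follow.
\item The time $T^\star$ is minimal for generic smooth couplings, whenever some signal crosses the fast subsystem.
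\item Under a nondegeneracy condition, axially constant plants with $\varepsilon>0$ have minimal time $\tau$, while a pure-transport example has minimal time $2\tau$. In that example, $2\tau$ is the threshold for controllability uniform in $\varepsilon$.
\end{itemize}

\paragraph{Terminology.}
We keep the words \emph{bradytachic}, \emph{slow} and \emph{fast} from \cite{K}, although $\delta$ need not be small. A property is \emph{generic} if it holds on a residual set, that is, on a set containing a countable intersection of dense open sets.

\paragraph{Notation.}
Let $H=L^2(0,D)$ and $\XX=L^2(0,1)\times L^2(0,1;H)$, and write $X=(u,v)$. The inner product $\langle\cdot,\cdot\rangle$ of $H$ is extended bilinearly to complex functions. Functions of time vanish for $t<0$, a hat denotes the Laplace transform in $t$, and $L^2_\gamma$ is the space of $w$ with $e^{-\gamma t}w\in L^2(0,\infty)$. For $s\in\mathbb C$,
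\[
 p=p(s)=\sqrt s,\qquad \rho=\rho(s)=\re\sqrt s,\qquad s_-=\max\{0,-\re s\}.
\]
Since $\rho^2=(|s|+\re s)/2$ is $1$-Lipschitz,
\begin{equation}\label{eq:holder}
 |\rho(s)-\rho(\sigma)|\le|s-\sigma|^{1/2}.
\end{equation}
The letter $K$ denotes positive constants that never depend on $s$.

\section{Problem Formulation}
The plant is posed on the rectangle $Q=[0,1]\times[0,D]$, with $\delta>0$, $\varepsilon\ge0$, and
\begin{gather}
 u_x(0,t)=q\,u(0,t),\qquad u_x(1,t)=U(t),\qquad v(0,z,t)=0,\label{eq:bc}\\
 \nu(x,0)v(x,0,t)-\varepsilon v_z(x,0,t)=0,\qquad v_z(x,D,t)=0\quad(\varepsilon>0).\label{eq:zbc}
\end{gather}

\begin{assumption}\label{as}
The speeds $\Lambda\in C^1([0,1])$ and $\nu\in C^1(Q)$ are positive, $q\in\mathbb R$, and $r,b,c,d,\theta$ are real and continuous.
\end{assumption}

The pair is \emph{null controllable at time $T$} if for every initial state $X_0=(u_0,v_0)\in\XX$ some $U\in L^2(0,T)$ gives $X(T)=0$. Such inputs are extended by zero. By the closed graph theorem, $U$ can then be chosen with $\|U\|\le L\|X_0\|$, and the least such $L$ is the \emph{cost}. We write $\Tm$ for the infimum of the times of null controllability, and we set
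\begin{equation}\label{eq:times}
 \varphi(x)=\delta\int_0^x\frac{d\xi}{\Lambda(\xi)},\qquad \tau=\varphi(1),\qquad
 \tau_\star=\max_{0\le a\le1}\big[\varphi(a)+(1-a)\varphi'(a)\big],
\end{equation}
and $T^\star=\tau+\tau_\star$.

\begin{remark}\label{rem:disp}
Consider the slow equation $u_t=\mu u_{xx}+u_x+\int_0^Dcv\,dz$ with $\mu>0$, $u_x(0,t)=0$ and $\mu u_x(1,t)+u(1,t)=U(t)$. Multiply both states by $e^{x/2\mu}$ and multiply time by $\mu$. The result is \eqref{eq:u}--\eqref{eq:zbc} with $r=-1/(4\mu^2)$, $q=1/(2\mu)$, and with $\delta,c,d$ replaced by $\mu\delta$, $c/\mu$, $d+\Lambda/(2\mu)$. The input changes by a constant factor and by a multiple of the $L^2$ trace $u(1,t)$, which does not affect null controllability. In the original time, the values of $\Tm$ found below are thus the same for every $\mu>0$.
\end{remark}

\section{Reduced Model}
Let $B(x)=b(x,\cdot)/\Lambda(x)$ and $C(x)=c(x,\cdot)$, as elements of $H$, and let
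\[
 \cA(x)h=\frac1{\Lambda(x)}\Big[\varepsilon h''-\nu(x,\cdot)h'+d(x,\cdot)h+\int_0^D\theta(x,\cdot,\zeta)h(\zeta)\,d\zeta\Big],
\]
with the boundary conditions \eqref{eq:zbc}. We use one fact from \cite[Lemma~6]{K}. The equation $h_x=\cA(x)h$ generates a jointly strongly continuous evolution family $\Phi(x,\xi)$ on $H$, $0\le\xi\le x\le1$, with $\|\Phi(x,\xi)\|\le M_\Phi$ and $M_\Phi$ independent of $\varepsilon$. The quasi-steady kernel of \cite{K} is the continuous function
\[
 f(x,\xi)=\langle C(x),\Phi(x,\xi)B(\xi)\rangle,\qquad |f|\le\bar f:=M_\Phi\|B\|_\infty\|C\|_\infty .
\]

Integrating \eqref{eq:v} along the curves $t-\varphi(x)=\text{const}$ gives
\begin{equation}\label{eq:vform}
 v(x,t)=v^\flat(x,t)+\int_0^x\Phi(x,\xi)B(\xi)\,u\big(\xi,t-\varphi(x)+\varphi(\xi)\big)\,d\xi .
\end{equation}
Here $v^\flat(x,\varphi(x)-\varphi(\xi))=\Phi(x,\xi)v_0(\xi)$ for $0<\xi<x$, and $v^\flat(x,t)=0$ for $t>\varphi(x)$. Hence, with no approximation,
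\begin{equation}\label{eq:red}
 u_t=u_{xx}+ru+\int_0^xf(x,\xi)\,u\big(\xi,t-\varphi(x)+\varphi(\xi)\big)\,d\xi+\langle C,v^\flat\rangle .
\end{equation}
A solution of the plant is a variational solution of \eqref{eq:red}, with the conditions on $u$ in \eqref{eq:bc}, together with \eqref{eq:vform}. Lemma~\ref{lem:wp} in the appendix gives existence, uniqueness and exponential bounds.

For large $\re s$, the Laplace transforms satisfy
\begin{gather}
 \hat u''=(s-r)\hat u-V_s\hat u-g-u_0,\qquad \hat u'(0)=q\hat u(0),\quad \hat u'(1)=\hat U,\label{eq:lap}\\
 \hat v(x)=\int_0^xe^{-s(\varphi(x)-\varphi(\xi))}\Phi(x,\xi)\big[B(\xi)\hat u(\xi)+\varphi'(\xi)v_0(\xi)\big]d\xi,\label{eq:vhat}
\end{gather}
where
\begin{align*}
 (V_sw)(x)&=\int_0^xf(x,\xi)e^{-s(\varphi(x)-\varphi(\xi))}w(\xi)\,d\xi,\\
 g(x,s)&=\int_0^x\langle C(x),\Phi(x,\xi)v_0(\xi)\rangle e^{-s(\varphi(x)-\varphi(\xi))}\varphi'(\xi)\,d\xi .
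\end{align*}
Note that $|g(x,s)|\le K\|v_0\|e^{s_-\varphi(x)}$. We call $y(t)=u(0,t)$ the output and split it as $y=y^\circ+y^U$. The free output $y^\circ$ corresponds to $U=0$, and $y^U$ corresponds to $X_0=0$.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\delta>0$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[(i)] For every $T>T^\star$ there is a linear map $\mathcal K_T:\XX\to L^2(0,T)$ such that $U=\mathcal K_TX_0$ gives $X(T)=0$ and
\begin{equation}\label{eq:cost}
 \|U\|_{L^2(0,T)}+\sup_{0\le t\le T}\|X(t)\|\le M\|X_0\| .
\end{equation}
If $T$ exceeds the value of $T^\star$ at $\delta=\bar\delta$, one constant $M$ serves all $\delta\in(0,\bar\delta]$ and all $\varepsilon\ge0$.
\item[(ii)] If $f(1,0)\ne0$, the pair is not null controllable at any time $T\le\tau$.
\item[(iii)] Fix all data other than $b$ and $c$, and suppose that $\Phi(1,0)\ne0$. Then $\Tm=T^\star$ for generic $(b,c)\in C^\infty(Q)^2$.
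\end{enumerate}
\end{theorem}

The choice $a=1$ in \eqref{eq:times} shows that $T^\star\ge2\tau$. If $\Lambda$ is nonincreasing, then $T^\star=2\tau$. If $\Lambda$ is nondecreasing, then $T^\star=\tau+\delta/\Lambda(0)$, which can be an arbitrarily large multiple of $\tau$.

The condition $\Phi(1,0)\neq0$ says that some signal crosses the rectangle. It holds, for example, if $\varepsilon>0$ and $\theta\ge0$. It also holds if $\varepsilon=0$, $\theta=0$, and the characteristic from the corner $(0,0)$ reaches $x=1$ below $z=D$.

The lower bound in (ii) is attained too.

\begin{theorem}\label{thm:const}
Let Assumption~\ref{as} hold, with all coefficients independent of $x$.
\begin{enumerate}
\item[(a)] If $\varepsilon>0$, the pair is null controllable at every $T>\tau$. Hence $\Tm=\tau$ if $f(1,0)\ne0$.
\item[(b)] Let $\Lambda=\nu=1$, $\theta=0$, $d$ constant, $D>1$, and $c\in C^1([0,D])$. Suppose that $c(D)\ne0$ and $\int_1^Dc(z)b(z-1)\,dz\ne0$. Then $\Tm=2\tau$ at $\varepsilon=0$. As $\varepsilon\downarrow0$, the cost stays bounded if $T>2\tau$ and tends to infinity if $\tau<T<2\tau$.
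\end{enumerate}
\end{theorem}

Thus, for smooth $b,c$ in (a) with $f(1,0)\ne0$, an arbitrarily small $C^\infty$ perturbation of the couplings can double the minimal time.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $\delta>0$ and $\varepsilon\ge0$. For $T>T^\star$, the sampled feedback $U(jT+t)=(\mathcal K_TX(jT))(t)$, $0\le t<T$, $j=0,1,\dots$, gives \eqref{eq:cost} and $X(t)=0$ for $t\ge T$. For every $\alpha>0$, there is also a bounded linear functional $\mathcal K$ on $\XX$ such that the static feedback $U=\mathcal KX$ gives $\|X(t)\|\le M_\alpha e^{-\alpha t}\|X_0\|$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Green's function and time localization}
The operator $s-\partial_x^2$, with the homogeneous conditions \eqref{eq:bc}, has the Green's function
\begin{equation}\label{eq:green}
 G_s(x,\xi)=\frac{\big(\cosh px_<+\frac qp\sinh px_<\big)\cosh p(1-x_>)}{p\sinh p+q\cosh p},
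\end{equation}
where $x_<=\min\{x,\xi\}$ and $x_>=\max\{x,\xi\}$. We also write $G_s$ for the integral operator. Fix $\rho_0\ge1+16(\|r\|_\infty+\bar f)$ so large that Lemma~\ref{lem:wp} holds with $\gamma:=\rho_0^2$ and
\begin{equation}\label{eq:Gbound}
 |G_s(x,\xi)|\le8|p|^{-1}e^{-\rho|x-\xi|}\qquad\text{whenever }\rho(s)\ge\rho_0 .
\end{equation}
Any larger $\rho_0$ serves equally well. For $\kappa>0$, let
\[
 \Omega_\kappa=\{s:\ \rho(s)\ge\rho_0,\ s_-\le\kappa\rho(s)\}.
\]
This region increases with $\kappa$ and contains the half-plane $\re s\ge\gamma$. Its boundary $\Gamma_\kappa$, oriented upward, lies in $\re s\le\gamma$. It consists of a bounded arc and two branches on which $\re s=-\kappa\rho(s)$. It is a Lipschitz graph over the imaginary axis, with slope tending to zero at infinity, and $|p|\le K\rho$ on it.

For $a\in[0,1]$, put $m(a)=\max_{[0,a]}\varphi'$ and
\[
 \cN^a_sw=G_s\big[rw+\one_{[0,a]}V_sw\big].
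\]
In this notation, \eqref{eq:lap} reads $\hat u=\cN_s^1\hat u+G_s[g+u_0]+G_s(\cdot,1)\hat U$.

\begin{lemma}[Weighted contraction]\label{lem:weight}
Let $s\in\Omega_{1/m(a)}$. Let $\psi$ be a real function on $[0,1]$ with Lipschitz constant at most $\rho(s)$, such that $\psi-s_-\varphi$ is nondecreasing on $[0,a]$. In the norm $\|w\|_\psi=\sup e^{-\psi}|w|$,
\[
 \|G_sh\|_\psi\le\frac8{|p|}\|e^{-\psi}h\|_{L^1},\qquad
 \|\cN^a_s\|\le\frac{8(\|r\|_\infty+\bar f)}{|p|}\le\frac12 .
\]
The weights $\psi=\rho x$ and $\psi=s_-\varphi(\min\{x,a\})$ both qualify.
\end{lemma}

\begin{proof}
The Lipschitz condition and \eqref{eq:Gbound} give $e^{-\psi(x)}|G_s(x,\xi)|e^{\psi(\xi)}\le8/|p|$. The monotonicity gives $e^{-\psi}|V_sw|\le\bar f\|w\|_\psi$ on $[0,a]$. The two weights qualify because $s_-\varphi'\le\rho$ on $[0,a]$.
\end{proof}

Taking $a=1$ and $\psi=\rho x$ gives the attenuation of the input:
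\begin{equation}\label{eq:atten}
 |\hat y^U(s)|\le16\,e^{-\rho(s)}|\hat U(s)|,\qquad \re s\ge\gamma .
\end{equation}

A \emph{cutoff} is a real function $\chi$ that vanishes for $t\le t_0$, for some $t_0>0$, is constant for large $t$, and satisfies $\sup|\chi^{(n)}|\le K^{n+1}n!^{3/2}$ for all $n$. Step functions and bump functions of this Gevrey class exist on any interval. Integrating by parts $n$ times and optimizing over $n$ gives
\begin{align}
 |\hat\chi(\omega)|&\le K\exp\big(-t_0\re\omega-|\omega|^{2/3}/K\big),&&\re\omega\ge1,\label{eq:chi1}\\
 |\hat\chi(\omega)|&\le K\exp\big(t_1\omega_--|\omega|^{2/3}/K\big),&&\omega\in\mathbb C,\ \text{ if }\operatorname{supp}\chi\subset[t_0,t_1].\label{eq:chi2}
\end{align}
For $w\in L^2_\gamma$, Parseval's identity gives
\begin{equation}\label{eq:conv}
 \widehat{\chi w}(s)=\frac1{2\pi i}\int_{\re\sigma=\gamma}\hat w(\sigma)\hat\chi(s-\sigma)\,d\sigma .
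\end{equation}
This holds for $\re s>\gamma$, and for all $s$ if $\chi$ has compact support.

\begin{lemma}[Waiting improves regularity]\label{lem:shift}
Let $Y$ be continuous on $\Omega_\kappa$ and holomorphic inside, with $|Y|\le M_0e^{-\beta\rho}$ for some $\beta\in\mathbb R$. If the cutoff $\chi$ vanishes for $t\le t_0$, then
\[
 \Big|\int_{\re\sigma=\gamma}Y(\sigma)\hat\chi(s-\sigma)\,d\sigma\Big|\le KM_0\,e^{-(\beta+\kappa t_0)\rho(s)},\qquad\re s=\gamma+1 .
\]
\end{lemma}

\begin{proof}
Between the line and $\Gamma_\kappa$ we have $\re(s-\sigma)\ge1$. By \eqref{eq:chi1}, the integrand there is $O(\exp(K|\sigma|^{1/2}-|\sigma|^{2/3}/K))$ for fixed $s$, so the contour can be moved to $\Gamma_\kappa$. On $\Gamma_\kappa$ we have $\re(s-\sigma)\ge\kappa\rho(\sigma)-K$. By \eqref{eq:chi1} and \eqref{eq:holder}, the integrand is then at most
\[
 KM_0\,e^{-(\beta+\kappa t_0)\rho(s)}\exp\big(K|s-\sigma|^{1/2}-|s-\sigma|^{2/3}/K\big).
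\]
The integral of the last factor over $\Gamma_\kappa$ is bounded uniformly in $s$.
\end{proof}

\subsection{Parametrization by the output}
Let $E(x,s)$ solve the differential equation in \eqref{eq:lap} with $g+u_0=0$, $E(0)=1$ and $E'(0)=q$. Let $F(x,s)$ solve the full equation with $F(0)=F'(0)=0$. Both satisfy the Volterra equation
\begin{equation}\label{eq:volt}
 w(x)=w^0(x)-\int_0^x\frac{\sinh p(x-\xi)}p\,(rw+V_sw)(\xi)\,d\xi .
\end{equation}
For $E$ the free term is $w^0=\cosh px+\frac qp\sinh px$, and for $F$ it is $w^0=-\int_0^x\frac{\sinh p(x-\xi)}{p}(g+u_0)\,d\xi$. Successive approximation shows that $E$ and $F$ are entire in $s$. Gronwall's inequality with the weight $e^{\rho x+s_-\varphi(x)}$, followed by differentiation of \eqref{eq:volt}, gives
\begin{equation}\label{eq:EF}
 |E|+\frac{|E'|}{1+|p|}\le Ke^{\rho x+s_-\varphi(x)},\qquad
 |F|+\frac{|F'|}{1+|p|}\le K\|X_0\|e^{\rho x+s_-\varphi(x)} .
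\end{equation}
By uniqueness for \eqref{eq:volt}, every trajectory satisfies
\begin{equation}\label{eq:flat}
 \hat u=\hat yE+F,\qquad \hat U=\hat y\,\Delta+F'(1,s),\qquad \Delta(s):=E'(1,s).
\end{equation}
Since $U$ is arbitrary, $\Delta$ does not vanish identically.

\begin{lemma}[Steering]\label{lem:steer}
Let $y^0$ be the output for the state $X_0$ and an input $U^0\in L^2_\gamma$. Let $\chi$ be a cutoff equal to $1$ for $t\ge t_1$. Suppose that, for some $\eta>0$,
\begin{equation}\label{eq:good}
 |\widehat{\chi y^0}(s)|\le M_0e^{-(1+\eta)\rho(s)},\qquad\re s=\gamma+1 .
\end{equation}
Then the formula
\begin{equation}\label{eq:control}
 \hat U=\hat U^0-\Delta\,\widehat{\chi y^0}
\end{equation}
defines a real input with $\|U-U^0\|_{L^2_{\gamma+1}}\le KM_0$. This input and the corresponding state vanish for $t>t_1+\tau$.
\end{lemma}

\begin{proof}
The function $e^{(1+\eta)p}\widehat{\chi y^0}$ has order at most $1/2$ in the half-plane $\re s\ge\gamma+1$. By the Phragm\'en--Lindel\"of principle, \eqref{eq:good} holds throughout that half-plane. There $\rho\ge|p|/\sqrt2$, and \eqref{eq:EF} gives $|\Delta\widehat{\chi y^0}|\le KM_0(1+|p|)e^{-\eta\rho}$. So this function belongs to the Hardy space $H^2$ of the half-plane. It is conjugate symmetric, and is therefore the transform of a real element of $L^2_{\gamma+1}$ with the stated norm.

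By \eqref{eq:flat}, the output under $U$ is $y=(1-\chi)y^0$. Thus $\hat y$ is entire and $|\hat y|\le Ke^{t_1s_-}$. Put $T=t_1+\tau$. By \eqref{eq:flat}, \eqref{eq:EF} and \eqref{eq:vhat}, the functions $\hat U$, $\hat u$, $\hat v$ are entire and bounded by $K(1+|p|)e^{|p|+Ts_-}$. In \eqref{eq:vhat}, the factors $e^{s_-(\varphi(x)-\varphi(\xi))}$ and $e^{s_-\varphi(\xi)}$ combine to at most $e^{s_-\tau}$. After multiplication by $e^{sT/2}$, the three functions have exponential type at most $T/2$ and are square integrable on a vertical line. By the Paley--Wiener theorem, $U$, $u$ and $v$ are supported in $[0,T]$.
\end{proof}

\subsection{Smoothing time of the free output: proof of (i)}
Put $t_1=T-\tau$ and choose $t_0\in(\tau_\star,t_1)$. Let $\chi$ be a cutoff that equals $0$ for $t\le t_0$ and $1$ for $t\ge t_1$. We verify \eqref{eq:good} for $U^0=0$, by splitting $y^\circ$ according to the farthest point that a signal has reached.

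For $s\in\Omega_{1/m(a)}$, let $w_a$ solve
\[
 w_a=\cN^a_sw_a+G_s\big[\one_{[0,a]}g+u_0\big].
\]
By Lemma~\ref{lem:weight}, $w_a$ exists, is holomorphic in $s$, and satisfies
\begin{equation}\label{eq:wa}
 |w_a(x)|\le K\|X_0\|e^{s_-\varphi(\min\{x,a\})}.
\end{equation}
Moreover, $w_1(0)=\hat y^\circ$ for $\re s\ge\gamma$.

Let $a<a'$ and $s\in\Omega_{1/m(a')}\subset\Omega_{1/m(a)}$. Then
\[
 w_{a'}-w_a=\cN^a_s(w_{a'}-w_a)+G_s\big[\one_{(a,a']}(V_sw_{a'}+g)\big].
\]
The last bracket is supported in $[a,a']$, and by \eqref{eq:wa} it is bounded by $K\|X_0\|e^{s_-\varphi(a')}$. Lemma~\ref{lem:weight} with $\psi=\rho x$, and the inequality $s_-\le\rho/m(a')$, give
\begin{equation}\label{eq:diff}
 |w_{a'}(0)-w_a(0)|\le K\|X_0\|\exp\Big(-\rho\Big[a-\frac{\varphi(a')}{m(a')}\Big]\Big).
\end{equation}

Take $a_j=j/n$. Write $\hat y^\circ=\sum_{j=0}^nY_j$, where $Y_0=w_0(0)$ and $Y_j=w_{a_j}(0)-w_{a_{j-1}}(0)$ for $j\ge1$. By \eqref{eq:wa} and \eqref{eq:diff}, Lemma~\ref{lem:shift} applies to each $Y_j$ with $\kappa=1/m(a_j)$ and $\beta=a_j-1/n-\varphi(a_j)/m(a_j)$.

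Let $x\le a$ be a point with $\varphi'(x)=m(a)$. Then $\varphi(a)\le\varphi(x)+(a-x)m(a)$, and hence $\varphi(a)+(1-a)m(a)\le\tau_\star$. It follows that
\[
 \beta+\kappa t_0=a_j-\frac1n+\frac{t_0-\varphi(a_j)}{m(a_j)}\ \ge\ 1-\frac1n+\frac{t_0-\tau_\star}{m(1)} .
\]
For large $n$, the right side equals $1+\eta$ with $\eta>0$. Summing over $j$ in \eqref{eq:conv} gives \eqref{eq:good} with $M_0=K\|X_0\|$. By Lemma~\ref{lem:steer}, the input $\hat U=-\Delta\,\widehat{\chi y^\circ}$, which is linear in $X_0$, gives $X(T)=0$. The bound \eqref{eq:cost} follows from Lemmas~\ref{lem:steer} and~\ref{lem:wp}.

These estimates use $\Phi$ only through $M_\Phi$, and they use $\varphi$ only through upper bounds on $\varphi'$. For $\delta\le\bar\delta$, they therefore hold with the weights, regions, cutoff and constants that belong to $\bar\delta$, whatever the value of $\varepsilon$.\hfill$\square$

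\subsection{What null control requires: proof of (ii)}

\begin{lemma}[The output must stop early]\label{lem:early}
Let $f(1,0)\ne0$ and $T\ge\tau$. If $U$ steers $X_0$ to zero at time $T$, then $y(t)=0$ for a.e.\ $t>T-\tau$.
\end{lemma}

\begin{proof}
The trajectory is supported in $[0,T]$, so \eqref{eq:flat} holds for all $s$. At $s=-R<0$ we have $|\hat u(1,-R)|\le Ke^{RT}$ and $|F(1,-R)|\le Ke^{R\tau}$. By Lemma~\ref{lem:E} in the appendix, $|E(1,-R)|\ge R^{-3}e^{R\tau}/K$ for large $R$. Hence $|\hat y(-R)|\le KR^3e^{R(T-\tau)}$.

Fix $T'\in(T-\tau,T)$ and consider $\int_{T'}^Ty(t)e^{\lambda(t-T')}dt$. This is an entire function of $\lambda$ of exponential type, bounded for $\re\lambda\le0$. For $\lambda=R>0$ it equals $e^{-RT'}\hat y(-R)-\int_0^{T'}y(t)e^{R(t-T')}dt$, which is bounded. The Phragm\'en--Lindel\"of principle in the two right quadrants shows that it is bounded, hence constant. It tends to zero as $\lambda\to-\infty$, so $y=0$ on $(T',T)$.
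\end{proof}

To prove (ii), it suffices to exclude $T=\tau$. Take $u_0\equiv1$ and $v_0=0$, and let $s\to+\infty$ along the real axis. By \eqref{eq:green} and \eqref{eq:Gbound}, $s(G_s1)(0)\to1$ and $\|G_s1\|_\infty=O(1/s)$. Lemma~\ref{lem:weight} with $\psi=0$, together with \eqref{eq:atten}, gives $s\hat y(s)\to1$ for every $U\in L^2(0,\tau)$. But a null control at time $\tau$ would give $y\equiv0$ by Lemma~\ref{lem:early}.\hfill$\square$

\begin{lemma}[Necessary regularity of the free output]\label{lem:nec}
Let $f(1,0)\ne0$, and let the pair be null controllable at a time $T\ge\tau$ with cost at most $L$. Let $\chi$ be a cutoff with compact support in $(T-\tau,t_1]$. Then, for all real or complex $X_0$ and all $s\in\mathbb C$,
\[
 |\widehat{\chi y^\circ}(s)|\le KL\|X_0\|\,e^{-\rho(s)+t_1s_-},
\]
where $K$ depends only on $\chi$, $t_1$, $T$ and $\gamma$.
\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may assume that $X_0$ is real. Let $U$ be a null control with $\|U\|\le L\|X_0\|$. Lemma~\ref{lem:early} gives $\chi y^\circ=-\chi y^U$. By \eqref{eq:atten}, $|\hat y^U(\sigma)|\le KL\|X_0\|e^{-\rho(\sigma)}$ on $\re\sigma=\gamma$. Insert this bound in \eqref{eq:conv}, and use \eqref{eq:chi2}, \eqref{eq:holder} and $(s-\sigma)_-\le s_-+\gamma$.
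\end{proof}

\subsection{Generic sharpness: proof of (iii)}
Let $\mathcal S_{T,L}$ be the set of $(b,c)\in C^\infty(Q)^2$ for which the pair is null controllable at time $T$ with cost at most $L$. It is closed by Lemma~\ref{lem:wp}(c). We show that it has empty interior for $\tau\le T<T^\star$. Statement (iii) then follows from (i), by taking a countable union over $T\uparrow T^\star$ and $L\uparrow\infty$.

Suppose that the interior is not empty. Since $\Phi(1,0)\ne0$, the number $f(1,0)$ is a nonzero continuous bilinear form in $(b,c)$. So it is nonzero on a dense open set. Hence there are an integer $j$ and a $C^j$ ball in $C^\infty(Q)^2$, with center $P^0$, that lies in $\mathcal S_{T,L}$ and on which $f(1,0)\ne0$. We fix one $\gamma$ for the whole ball.

\emph{Step 1: a late path with little diffusion.} Since $T-\tau<\tau_\star$, some $a\in(0,1)$ satisfies $\varphi(a)+(1-a)\varphi'(a)>T-\tau$. Put $h=(1-a)/(N+1)$. For a large integer $N$, we have $h<a$ and
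\[
 \ell:=a+Nh<1,\qquad t_*:=\varphi(a)+N\big[\varphi(a)-\varphi(a-h)\big]>T-\tau .
\]
Fix a cutoff $\chi$ with compact support in $(T-\tau,\infty)$ and $\chi(t_*)=1$.

Take $u_0=0$ and $\re s=\gamma+1$, and write $Z(s;b,c)=\widehat{\chi y^\circ}(s)$. By Lemma~\ref{lem:nec}, $|Z|\le Ke^{-\rho}\|v_0\|$ on the ball. By Lemma~\ref{lem:wp}(b), $Z$ extends to complex couplings as $Z=\sum_{n\ge0}Z_n$, where $Z_n=\widehat{\chi y_n}$ is homogeneous of degree $n$ in $b$ and of degree $n+1$ in $c$.

\emph{Step 2: smallness passes to each term.} We claim that, for every $\eta>0$ and all smooth $b,c$,
\begin{equation}\label{eq:born}
 |Z_N(s;b,c)|\le K\|b\|_{C^j}^N\|c\|_{C^j}^{N+1}\|v_0\|\,e^{-(1-\eta)\rho(s)} .
\end{equation}
By homogeneity, assume that the three norms are at most $1$, and put $P=(b,c)$. The function
\[
 \mathcal Z(\lambda_0,\lambda_1)=Z(s;\lambda_0P^0+\lambda_1P)
\]
is entire on $\mathbb C^2$. Because $\chi$ has compact support and $\re s$ is fixed, it is bounded on each bounded set, uniformly in $s$, $P$ and $v_0$. It is at most $Ke^{-\rho}$ on a fixed real square centered at $(1,0)$.

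Let $\mathcal Z_n$ be its Taylor polynomial of degree $n$ at the origin. For any $R>1$, Cauchy's estimates give $|\mathcal Z-\mathcal Z_n|\le K_RR^{-n}$ on the bidisc $|\lambda_0|,|\lambda_1|\le2$, which we may assume contains the square. By Bernstein's growth inequality for polynomials, applied in each variable, the maximum of $|\mathcal Z_n|$ on the bidisc is at most $A^n$ times its maximum on the square. The constant $A>1$ depends only on the square. So, on the bidisc,
\[
 |\mathcal Z|\le A^n\big(Ke^{-\rho}+2K_RR^{-n}\big).
\]
Choose $R$ with $\log A\le\eta\log R$, and $n=\lfloor\rho/\log R\rfloor$. This gives $|\mathcal Z|\le Ke^{-(1-\eta)\rho}$. Since $Z_N$ is the coefficient of $\lambda_1^{2N+1}$ in $\mathcal Z(0,\lambda_1)$, Cauchy's formula gives \eqref{eq:born}.

\emph{Step 3: couplings that select the path.} Choose $v_1\in H$ with $\Phi(1,0)v_1\ne0$, so that also $\Phi(a,0)v_1\ne0$. Choose $b_1,c_1\in C^\infty([0,D])$ close in $H$ to $\Phi(a-h,0)v_1$ and $\Phi(a,0)v_1$, respectively, so that
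\[
 \alpha_0=\langle c_1,\Phi(a,0)v_1\rangle\ne0,\qquad \alpha_1=\langle c_1,\Phi(a,a-h)b_1\rangle\ne0 .
\]
Let $\zeta\in C_c^\infty(0,1)$ be nonnegative with integral $1$, and let $\zeta_s(x)=|s|^2\zeta(|s|^2x)$. For large $|s|$, take
\[
 b=\zeta_s(x-a+h)\,b_1(z),\qquad c=\zeta_s(x-a)\,c_1(z),\qquad v_0=\zeta_s(x)\,v_1(z).
\]
Their norms in \eqref{eq:born} grow polynomially in $|s|$.

Let $G^r_\sigma$ be the Green's function of $\sigma-\partial_x^2-r$. Consider $\re\sigma=\gamma$, and write $p,\rho$ for $p(\sigma),\rho(\sigma)$ in this paragraph. Apply Lemma~\ref{lem:weight} with its parameter $a$ equal to $0$ and with $\psi(x)=-\rho|x-\xi|$. It gives
\[
 |G^r_\sigma(x,\xi)|\le K|p|^{-1}e^{-\rho|x-\xi|},\qquad
 |G^r_\sigma(x,\xi)-G_\sigma(x,\xi)|\le K|p|^{-2}e^{-\rho|x-\xi|}.
\]
By \eqref{eq:green}, for $x,\xi$ in a compact subset of $(0,1)$,
\[
 G^r_\sigma(x,\xi)=\frac{e^{-p|x-\xi|}}{2p}\big(1+O(|p|^{-1})\big),\qquad
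 G^r_\sigma(0,\xi)=\frac{e^{-p\xi}}{p}\big(1+O(|p|^{-1})\big).
\]

By Lemma~\ref{lem:wp}(b), $\hat y_N(\sigma)$ is the average, against a probability density, of
\begin{multline*}
 G^r_\sigma(0,x_N)\prod_{i=1}^N\Big[\frac{\langle c_1,\Phi(x_i,\xi_i)b_1\rangle}{\Lambda(\xi_i)}\,e^{-\sigma(\varphi(x_i)-\varphi(\xi_i))}\,G^r_\sigma(\xi_i,x_{i-1})\Big]\\
 \times\langle c_1,\Phi(x_0,\xi_0)v_1\rangle\,\varphi'(\xi_0)\,e^{-\sigma(\varphi(x_0)-\varphi(\xi_0))}.
\end{multline*}
Here every $x_i$ is within $|s|^{-2}$ of $a$, the point $\xi_0$ is within $|s|^{-2}$ of $0$, and every other $\xi_i$ is within $|s|^{-2}$ of $a-h$. Put
\[
 \mathcal M(s)=\alpha_0\varphi'(0)\Big(\frac{\alpha_1}{2\Lambda(a-h)}\Big)^Np(s)^{-N-1}e^{-p(s)\ell-st_*}.
\]
Fix $\omega$ with $\re\omega=1$, put $\sigma=s-\omega$, and let $|s|\to\infty$. Then $p(\sigma)-p(s)\to0$ and $|\sigma|/|s|^2\to0$. The strong continuity of $\Phi$ therefore gives $\hat y_N(s-\omega)/\mathcal M(s)\to e^{\omega t_*}$. Moreover, the bound on $G^r_\sigma$, \eqref{eq:holder} and $|s|\le|\sigma|(1+|\omega|)$ give
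\[
 |\hat y_N(s-\omega)/\mathcal M(s)|\le K(1+|\omega|)^{N+1}e^{|\omega|^{1/2}} .
\]
By \eqref{eq:conv}, \eqref{eq:chi1} and dominated convergence,
\[
 \frac{Z_N(s)}{\mathcal M(s)}\ \longrightarrow\ \frac1{2\pi i}\int_{\re\omega=1}e^{\omega t_*}\hat\chi(\omega)\,d\omega=\chi(t_*)=1 .
\]
Thus $|Z_N(s)|\ge|s|^{-(N+1)/2}e^{-\ell\rho(s)}/K$ for large $|s|$. Since $\rho(s)\ge(|s|/2)^{1/2}$, this contradicts \eqref{eq:born} for $\eta<1-\ell$.\hfill$\square$

\section{Example: Axially Constant Coefficients}
This section proves Theorem~\ref{thm:const}. Now $\varphi(x)=\tau x$, $\Phi(x,\xi)=e^{(x-\xi)\cA}$ and $T^\star=2\tau$.

\subsection{With internal diffusion: proof of (a)}
The plan is to choose an input that makes the plant behave as if it continued beyond $x=1$, and then to cut off its output.

Write $T=\tau+3t_0$ and apply $U=0$ on $(0,t_0)$. By parabolic regularity, $u(t_0)\in H^1(0,1)$. Restart time at $t_0$ and call the state $(u_0,v_0)$. Extend $u_0$ to an element of $H^1(0,\infty)$ supported in $[0,2]$, and extend $v_0$ by zero.

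Solve the same equations on the half-line $x>0$, with the same conditions at $x=0$. The generator is a bounded perturbation of a direct sum of two generators: the Robin Laplacian, and the generator of $e^{t\cA/\tau}$ composed with the shift in $x$. So the solution grows at most exponentially. For large $\gamma$, maximal regularity gives $u\in L^2_\gamma(H^2(0,\infty))$. Hence $U^0:=u_x(1,\cdot)$ belongs to $L^2_\gamma$, and the restriction to $(0,1)$ is the solution of the plant with input $U^0$. Let $y^0$ be its output.

For $\varepsilon>0$, the operator $-\cA$ is associated with a closed sectorial form on $H^1(0,D)$. Hence $\|(\omega-\cA)^{-1}\|\le K/|\omega|$ for large $|\omega|$ in a sector strictly wider than the right half-plane. Put $\kappa=2/t_0$. If $\rho_0$ is large, that sector contains $\lambda+\tau s$ whenever $s\in\Omega_\kappa$ and $|\lambda-p|\le1$. By Rouch\'e's theorem, the equation
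\begin{equation}\label{eq:disp}
 \lambda^2=s-r-\langle C,(\lambda+\tau s-\cA)^{-1}B\rangle
\end{equation}
then has exactly one root $\lambda=\lambda(s)$ with $|\lambda-p|<1$, and this root is holomorphic in $s$.

Define the bounded functional $\mathcal C_s=\langle C,(\lambda+\tau s-\cA)^{-1}\,\cdot\,\rangle$. For $\re s\ge\gamma+1$, put
\[
 I=\hat u'+\lambda\hat u-\mathcal C_s\hat v .
\]
The transformed equations are
\[
 \hat u''=(s-r)\hat u-\langle C,\hat v\rangle-u_0,\qquad \hat v'=(\cA-\tau s)\hat v+B\hat u+\tau v_0,
\]
the second in the mild sense. Since $\mathcal C_s$ is represented by a vector in the domain of $\cA^*$, we may differentiate $\mathcal C_s\hat v$:
\[
 (\mathcal C_s\hat v)'=\lambda\mathcal C_s\hat v-\langle C,\hat v\rangle+(\mathcal C_sB)\hat u+\tau\mathcal C_sv_0 .
\]
Together with \eqref{eq:disp}, this gives $I'=\lambda I-u_0-\tau\mathcal C_sv_0$. We have $I\in L^2(0,\infty)$, $\re\lambda>0$ and $I(0)=(q+\lambda)\hat y^0$. Therefore
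\[
 \hat y^0(s)=\frac1{q+\lambda}\int_0^2e^{-\lambda x}\big[u_0(x)+\tau\mathcal C_sv_0(x)\big]dx .
\]
The right side is bounded and holomorphic on $\Omega_\kappa$.

Let $\chi$ be a cutoff that equals $0$ for $t\le t_0$ and $1$ for $t\ge2t_0$. Lemma~\ref{lem:shift}, with $\beta=0$ and $\kappa t_0=2$, gives \eqref{eq:good} with $\eta=1$. By Lemma~\ref{lem:steer}, the state can be brought to zero $2t_0+\tau$ after the restart, which is at time $T$. The last assertion of (a) follows from Theorem~\ref{thm:main}(ii).\hfill$\square$

\subsection{Pure transport: proof of (b)}
At $\varepsilon=0$, the operator $\Phi(x,\xi)$ is $e^{d(x-\xi)}$ times the right shift in $z$ by $x-\xi$. So $f(1,0)=e^d\int_1^Dc(z)b(z-1)\,dz\ne0$. Theorem~\ref{thm:main}(i) gives $\Tm\le2\tau$.

Suppose that the pair is null controllable at some $T\in[\tau,2\tau)$. Take a nonzero cutoff $\chi$ supported in an interval $[t_0,t_1]\subset(T-\tau,\tau)$. Let $s\to\infty$ along the upper branch of $\Gamma:=\Gamma_{1/\tau}$, on which $\re(\tau s+p(s))=0$. By Lemma~\ref{lem:nec},
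\begin{equation}\label{eq:small}
 |\widehat{\chi y^\circ}(s)|\le K\|X_0\|\,e^{-(1-t_1/\tau)\rho(s)} .
\end{equation}

Take $u_0=0$ and $v_0(x,z)=h(D-z)$. Then
\[
 g(x,\sigma)=\tau\int_0^xk(\xi)e^{-\sigma\tau\xi}d\xi,\qquad
 k(\xi)=e^{d\xi}\int_\xi^Dc(D-\zeta+\xi)h(\zeta)\,d\zeta .
\]
Differentiating $e^{-d\xi}k(\xi)$ gives a Volterra equation for $h$, which is of the second kind because $c(D)\ne0$. So every $k\in C^1([0,D])$ with $k(D)=0$ arises from some $h$ with $\|h\|\le K\|k\|_{C^1}$. We choose
\[
 k(\xi)=\chi(\tau\xi)\,e^{(\tau s+p(s))\xi}.
\]
Then $|k|\le K$ and $\|X_0\|\le K|s|$.

Let $\sigma\in\Omega_{1/\tau}$. Since $\tau\sigma_-\le\rho(\sigma)$, we have $|g(x,\sigma)|\le Ke^{\rho(\sigma)x}/\rho(\sigma)$. By Lemma~\ref{lem:weight} with $\psi=\rho(\sigma)x$, the function $\hat y^\circ$ extends to a bounded holomorphic function on $\Omega_{1/\tau}$, and on $\Gamma$
\[
 \hat y^\circ(\sigma)=(G_\sigma g)(0)+O(|\sigma|^{-3/2}).
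\]
On $\Gamma$, with $p=p(\sigma)$, formula \eqref{eq:green} gives
\[
 G_\sigma(0,x)=p^{-1}\big(e^{-px}+e^{-p(2-x)}\big)\big(1+O(|p|^{-1})\big).
\]
The second exponential and the error factor each contribute $O(|\sigma|^{-3/2})$ to $(G_\sigma g)(0)$. In the remaining term, exchange the integrals and use $\int_\xi^1e^{-px}dx=(e^{-p\xi}-e^{-p})/p$. The part containing $e^{-p}$ is again $O(|\sigma|^{-3/2})$. Hence, uniformly in $s$ and in $\sigma\in\Gamma$,
\begin{equation}\label{eq:yasym}
 \hat y^\circ(\sigma)=\frac\tau\sigma\int_0^1k(\xi)e^{-(\tau\sigma+p(\sigma))\xi}d\xi+O(|\sigma|^{-3/2}).
\end{equation}
The integral in \eqref{eq:yasym} is uniformly bounded.

By \eqref{eq:chi2}, the contour in \eqref{eq:conv} can be moved to $\Gamma$. For $s,\sigma\in\Gamma$, \eqref{eq:holder} gives $|\re(s-\sigma)|\le K(1+|s-\sigma|^{1/2})$. So $|\hat\chi(s-\sigma)|\le K\exp(-|s-\sigma|^{2/3}/K)$. Parametrize $\Gamma$ by $\omega=\im(s-\sigma)$. For fixed $\omega$, as $s\to\infty$, we have $s-\sigma\to i\omega$, $p(s)-p(\sigma)\to0$ and $s/\sigma\to1$, and the slope of $\Gamma$ at $\sigma$ tends to zero. Also $|s/\sigma|\le1+|s-\sigma|$. Dominated convergence in \eqref{eq:conv} and \eqref{eq:yasym} gives
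\[
 s\,\widehat{\chi y^\circ}(s)\ \longrightarrow\ \tau\int_0^1\chi(\tau\xi)\,\frac1{2\pi}\int_{\mathbb R}e^{i\omega\tau\xi}\hat\chi(i\omega)\,d\omega\,d\xi=\int_0^\tau\chi(t)^2dt>0 .
\]
This contradicts \eqref{eq:small}, because $\|X_0\|\le K|s|$ and $t_1<\tau$. Hence $\Tm=2\tau$.

It remains to let $\varepsilon\downarrow0$. For $T>2\tau$, the cost is bounded by Theorem~\ref{thm:main}(i). Smooth functions that vanish near $z=0$ and are constant near $z=D$ form a core for $\cA$ at $\varepsilon=0$. They lie in the domain of $\cA$ for every $\varepsilon$, and the generators converge on them. By the Trotter--Kato theorem, $\Phi$ converges strongly as $\varepsilon\downarrow0$. If the cost at a time $T<2\tau$ were bounded along a sequence $\varepsilon_n\downarrow0$, Lemma~\ref{lem:wp}(c) would make the limit plant null controllable at that time. This was just excluded.\hfill$\square$

\section{Concluding Remarks}
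The reduced kernel of \cite{K} describes the pair exactly at every $\delta$, once the delay is kept. With a diffusing slow state, this is enough to control both states to zero. Time-scale separation affects only how long that takes, since $T^\star$ is proportional to $\delta$.

The proof of Theorem~\ref{thm:main} uses only that $\Phi$ is a bounded, strongly continuous evolution family and that smooth profiles are dense in $H$. It therefore also covers $H=\mathbb R^n$, that is, finitely many one-dimensional transport states with a common speed. In that setting $\cA$ is a matrix, and the proof of Theorem~\ref{thm:const}(a) always applies to constant coefficients. The doubling in Theorem~\ref{thm:const}(b) is thus an effect of the second dimension.

Three questions remain open: controllability at the time $T^\star$ itself, the value of $\Tm$ for a given nongeneric $x$-dependent coupling, and the behavior of the cost as the dispersion $\mu$ of Remark~\ref{rem:disp} tends to zero.

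\appendix
\section*{Appendix}

\begin{lemma}[Well-posedness and dependence on the couplings]\label{lem:wp}
Let Assumption~\ref{as} hold, except that $b$ and $c$ may be complex.
\begin{enumerate}
\item[(a)] There is $\gamma_0$, depending only on $q$, $\|r\|_\infty$ and $\bar f$, with the following property. For $\gamma\ge\gamma_0$, $X_0\in\XX$ and $U\in L^2_\gamma$, there is a unique solution $X\in C([0,\infty);\XX)$, and
\[
 \sup_{t\ge0}e^{-\gamma t}\|X(t)\|+\|u\|_{L^2_\gamma(H^1)}\le K\big(\|X_0\|+\|U\|_{L^2_\gamma}\big).
\]
The constant $K$ is uniform in $\varepsilon$ and in bounded $\delta$.
\item[(b)] If $u_0=0$, then $y^\circ=\sum_{n\ge0}y_n$, where $\hat y_n=[G^r_s(V_sG^r_s)^ng](0)$ and $G^r_s$ is the Green's operator of $s-\partial_x^2-r$. Each $y_n$ lies in $L^2_\gamma$ for a $\gamma$ that depends only on $q$ and $r$. The series converges in $L^2$ on bounded time intervals, uniformly for bounded $\|b\|_\infty$, $\|c\|_\infty$ and $\|v_0\|$.
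\item[(c)] Let $B_n\to B$ and $C_n\to C$ uniformly. Let $\Phi_n(x,\xi)\to\Phi(x,\xi)$ strongly, with a common bound, and let $\varphi,r,q$ be fixed. If each approximating plant is null controllable at time $T$ with cost at most $L$, so is the limit plant.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the delays are nonnegative, the integral operator in \eqref{eq:red} has norm at most $\|f\|_{L^2}\le\bar f$ on $L^2_\gamma(L^2(0,1))$. By the standard energy estimate, the map from a source $h$ to the solution of $u_t=u_{xx}+ru+h$ with zero data has norm $O(1/\gamma)$ on that space. For large $\gamma$, equation \eqref{eq:red} is therefore uniquely solved by a Neumann series. The energy estimate then bounds $u$ in $L^2_\gamma(H^1)$ and gives its continuity in time. This also proves (b), by taking $\gamma$ large enough for the given bounded set.

Put $\Lambda_*=\max\Lambda/\min\Lambda$. Changes of variables in \eqref{eq:vform} give
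\begin{equation}\label{eq:vbound}
 \|v^\flat(t)\|^2\le M_\Phi^2\Lambda_*\|v_0\|^2,\qquad
 \|v(t)-v^\flat(t)\|^2\le\frac K{\min\varphi'}\int_{t-\tau}^t\|u(t')\|^2dt' .
\end{equation}
Since $\tau/\min\varphi'\le\Lambda_*$, these bounds are uniform as claimed. Continuity of $v$ in time follows from dominated convergence when $u$ and $v_0$ are continuous, and in general by density.

For (c), fix $X_0$ and null controls with $\|U_n\|\le L\|X_0\|$. Along a subsequence, $U_n$ converges weakly to some $U$. By dominated convergence, the kernels $f_n$ and $\Phi_nB_n$ converge in $L^2$, and the $v_n^\flat$ converge in $L^2_\gamma$. So the integral operators in \eqref{eq:vform} and \eqref{eq:red} converge in norm. The trajectories therefore converge weakly in $L^2_\gamma(\XX)$ to the trajectory of the limit plant with input $U$. They vanish for $t>T$, and so does their limit.
\end{proof}

\begin{lemma}[Growth on the negative axis]\label{lem:E}
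As $R\to+\infty$,
\[
 R^3e^{-R\tau}E(1,-R)\ \longrightarrow\ -\frac{f(1,0)}{\varphi'(0)\,\varphi'(1)^2}.
\]
\end{lemma}

\begin{proof}
Put $W=e^{-R\varphi}E(\cdot,-R)$. Equation \eqref{eq:volt} becomes $W=W_0-J(rW+V_0W)$. Here $V_0$ is the Volterra operator with kernel $f$, and
\begin{align*}
 W_0(x)&=e^{-R\varphi(x)}\Big(\cos\sqrt Rx+q\,\frac{\sin\sqrt Rx}{\sqrt R}\Big),\\
 (Jh)(x)&=\int_0^xe^{-R(\varphi(x)-\varphi(\xi))}\,\frac{\sin\sqrt R(x-\xi)}{\sqrt R}\,h(\xi)\,d\xi .
\end{align*}
The kernel of $J$ is at most $(x-\xi)e^{-R(x-\xi)\min\varphi'}$ in modulus. So $J$ has norm $O(R^{-2})$ on both $L^1$ and $L^\infty$. Since $\|W_0\|_\infty=O(1)$ and $\|W_0\|_{L^1}=O(R^{-1})$, it follows that $\|W-W_0\|_\infty=O(R^{-2})$ and $\|W-W_0\|_{L^1}=O(R^{-3})$.

The substitution $\xi=\xi'/R$ shows that $RV_0W_0\to f(\cdot,0)/\varphi'(0)$ uniformly on $[\frac12,1]$. On that interval $W=O(R^{-2})$. Hence $R(rW+V_0W)$ has the same uniform limit there. In the integral defining $J$ at $x=1$, the part $\xi<\frac12$ is exponentially small, and so is $W_0(1)$. In the remaining part, substitute $\xi=1-\xi'/R$. Dominated convergence gives
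\[
 R^3W(1)\to-\frac{f(1,0)}{\varphi'(0)}\int_0^\infty\xi'e^{-\varphi'(1)\xi'}d\xi',
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The statement on sampled feedback follows directly from Theorem~\ref{thm:main}(i). For the static law we use the spectral decomposition method of \cite{Triggiani}.

Let $U=0$ and $t>\tau$. By parabolic smoothing and the Aubin--Lions lemma, the maps $X_0\mapsto u(t)\in L^2(0,1)$ and $X_0\mapsto u\in L^2(0,t;L^2(0,1))$ are compact. Since $v^\flat(t)=0$, \eqref{eq:vbound} shows that $X_0\mapsto v(t)$ is compact too. The free semigroup is therefore eventually compact.

Consequently, $\XX$ splits into a finite-dimensional spectral subspace and an invariant complement on which the decay rate exceeds $\alpha$. The projection of the plant onto the first subspace is a finite-dimensional system. It is null controllable by Theorem~\ref{thm:main}(i), hence controllable. Place its poles to the left of $-\alpha$. The resulting feedback is a bounded functional on $\XX$, and the input decays at a rate exceeding $\alpha$. By Lemma~\ref{lem:wp}(a), applied on successive unit time intervals, the complementary component then decays at least at the rate $\alpha$.
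\end{proof}

\end{document}
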